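# Overfitting in Consensus Tree Estimation: A Logarithmic Threshold in the Poset of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus methods that prune leaves and collapse edges choose among superexponentially many trees, and the chosen tree is often judged on the sample used to choose it. We ask how large the sample must be before this agreement carries over to a new tree. Error is measured by the false discovery proportion of Valdez Cabrera, Willis and Taeb. For trees on $p$ leaves that keep a linear number of splits, the answer is $(\log p)^{1+o(1)}$. With that many independent trees from any distribution, every tree that nearly agrees with the sample also nearly agrees with a new draw, on average. With fewer than $\log_2p-O(1)$, no estimator has this property. The result does not come from uniform convergence, which we show requires $p^{1-o(1)}$ trees. It also fails for slightly sparser summaries: a tree with $p^{0.99}$ splits can overfit a sample larger than every power of $\log p$. Along the way we show that the underlying similarity between two trees is NP-hard to compute.

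**Keywords:** consensus trees, false discovery rate, generalization, matrix concentration, rogue taxa

## 1 Introduction

A collection of trees often shows little common structure until a few unstable leaves are removed. Modern summaries therefore select leaves as well as edges. Valdez Cabrera, Willis and Taeb (2025) gave this practice an error measure. They order trees by leaf deletion and edge collapse, and count as false discoveries the features that an estimate must give up to lie below a reference tree.

The freedom to prune raises a question: *can a consensus tree overfit?* Suppose a search returns a large tree that is displayed, or nearly displayed, by every tree in a sample. The search may have found structure in the population. It may also have removed exactly the leaves that happened to disagree in that sample. Valdez Cabrera et al. protect their procedure against selection effects by splitting the sample and restricting the search. We ask what can be said about an arbitrary search on the whole sample.

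Let $p$ be the number of available leaves. Counting all trees shows that a sample of order $p\log p$ prevents overfitting. We find that the threshold is exponentially smaller, and we identify its limits. The table gives the worst-case sample size needed for each guarantee.

| Guarantee, simultaneously over the stated trees | Sample size | Result |
|---|---|---|
| Small sample error implies small population error, for trees with $\Omega(p)$ splits | $(\log p)^{1+o(1)}$ | Theorems 1 and 5 |
| Sample error approximates population error, for trees with $\Omega(p)$ splits | $p^{1+o(1)}$ | Theorem 6 |
| Zero sample error implies small population error, for trees with $p^{0.99}$ splits | more than any power of $\log p$ | Theorem 8 |

The first row is our main result. It assumes only independent sampling. The sampled trees may be non-binary and may have different leaf sets, and no true tree or signal strength is postulated. When the sample is drawn from a Bayesian posterior, it bounds the posterior false discovery rate of a summary chosen by any method.

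### 1.1 Related work

**Pruned consensus trees.** Summaries that omit leaves include reduced consensus trees (Wilkinson, 1996) and agreement subtrees of posterior samples (Cranston and Rannala, 2007). Pattengale et al. (2011) select leaves by counting retained leaves and splits, a criterion close to the rank used here; see also Aberer et al. (2013) and Smith (2022). Deepak et al. (2012) showed that pruning a collection to maximize the number of consensus splits is NP-hard. These works concern the sample at hand. We know of no earlier distribution-free bound on out-of-sample error beyond what counting gives. Logarithmic sample sizes are known for recovering a fixed species tree under the multispecies coalescent (Shekhar et al., 2018), where the model supplies a margin for every quartet.

**False discovery and generalization.** Our error measure comes from Valdez Cabrera et al. (2025), who build on Taeb et al. (2024). Their guarantee concerns one algorithm and a fixed population tree, under assumptions on null covering pairs. Ours concerns all trees and a new draw. They suggest uniform convergence of their scores as a way to avoid sample splitting. Theorem 6 shows that, for the similarity on which those scores are based, uniform convergence is very costly.

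Several tools come from elsewhere. Sparse witnesses for conflicts in induced subgraphs resemble the matching covers of Goel et al. (2012). The logarithmic threshold parallels that for random Cayley graphs (Alon and Roichman, 1994). Briët et al. (2019) showed that locally decodable codes obstruct uniform laws of large numbers, and Theorem 8 uses that idea with the construction of Dvir and Gopi (2016).

## 2 Background

### 2.1 Tree preliminaries

Fix a label set $\mathcal X$ of size $p\ge4$.

*Trees.* Trees are unrooted, have leaf set $\mathcal L(T)\subseteq\mathcal X$, and have no vertices of degree two.

*Splits.* Each internal edge separates the leaves into two sets of size at least two. We write $\mathcal S(T)$ for the set of these splits and $s(T)=|\mathcal S(T)|$.

*Restriction.* To restrict a split to $Y$, intersect both sides with $Y$, and discard the result if a side has fewer than two leaves. Deleting one leaf lowers $s(T)$ by at most one.

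*Display.* A tree $G$ displays $T$ if $\mathcal L(T)\subseteq\mathcal L(G)$ and every split of $T$ is the restriction of a split of $G$.

### 2.2 Poset preliminaries

The following definitions are those of Valdez Cabrera et al. (2025).

*Order.* The poset $\mathcal T$ consists of all trees with at least one split, together with a least element $T_0$. We write $T\preceq G$ when $G$ displays $T$. We treat $T_0$ as having no leaves.

*Rank and similarity.* Set $\operatorname{rank}(T)=|\mathcal L(T)|+s(T)-4$ and $\operatorname{rank}(T_0)=0$. Then $s(T)\le\operatorname{rank}(T)\le2p$. The similarity $\rho(T,G)$ is the largest rank of a common lower bound of $T$ and $G$.

*False discovery proportion.* With $0/0=0$,
$$\mathrm{FDP}(T,G)=\frac{\operatorname{rank}(T)-\rho(T,G)}{\operatorname{rank}(T)}.$$

## 3 False discovery control for arbitrary consensus methods

Let $\mathcal D=(T^{(1)},\dots,T^{(n)})$ be independent draws from a distribution $\mathcal F$ on $\mathcal T$. The *sample error* and *population error* of $T$ are
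$$\mathrm{FDP}_{\mathcal D}(T)=\frac1n\sum_{i=1}^n\mathrm{FDP}(T,T^{(i)}),\qquad \mathrm{FDP}_{\mathcal F}(T)=\mathbb E_{G\sim\mathcal F}\,\mathrm{FDP}(T,G).$$
The sample error vanishes exactly when $T$ lies below every sampled tree. Throughout, $\Lambda=2+\lfloor\log_2\log_2p\rfloor$, and $c,C$ denote positive absolute constants that may change between occurrences. Proofs for this section are in Appendix A.

### 3.1 Bounding the population error

**Theorem 1.** *Let $n\ge2$ and $\delta\in(0,1)$. For every $\mathcal F$, with probability at least $1-\delta$, all $T\in\mathcal T\setminus\{T_0\}$ satisfy*
$$\mathrm{FDP}_{\mathcal F}(T)\le C\,\frac{p}{s(T)}\left[\Lambda^3\left(\mathrm{FDP}_{\mathcal D}(T)+\sqrt{\frac{\log(np/\delta)}{n}}\right)\right]^{1/16}.$$

The bound is simultaneous, so it applies to a tree selected from $\mathcal D$ in any way. Taking $\delta=q/2$ gives the following.

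**Corollary 2.** *For all $\kappa,q\in(0,1)$ there are $a,b>0$ with the following property. Suppose $n\ge b\Lambda^6\log p$. Let $\widehat T$ be any estimator that returns either $T_0$ or a tree with $s(\widehat T)\ge\kappa p$ and $\mathrm{FDP}_{\mathcal D}(\widehat T)\le a/\Lambda^3$. If $T^\star$ is an independent draw from $\mathcal F$, then $\mathbb E\,\mathrm{FDP}(\widehat T,T^\star)\le q$.*

### 3.2 Reducing false discoveries to a quadratic form

It is convenient to count edits. For $D\subseteq\mathcal L(T)$ and $E\subseteq\mathcal S(T)$, let $T-(D,E)$ be the tree obtained by collapsing $E$ and deleting $D$. Here we allow trees with no splits. Call $(D,E)$ a *repair* of $T$ for $G$ if $G$ displays $T-(D,E)$. Enlarging $D$ or $E$ preserves this property. Let $d(T,G)$ be the least value of $|D|+|E|$ over all repairs.

**Lemma 3.** *(i) For $T,G\in\mathcal T$ with $T\ne T_0$,*
$$\frac{d(T,G)}{8p}\le\mathrm{FDP}(T,G)\le\frac{2d(T,G)}{s(T)}.$$
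*(ii) If $T'=T-(D,E)$, then $s(T')\ge s(T)-|D|-|E|$ and*
$$d(T',G)\le d(T,G)\le d(T',G)+2(|D|+|E|).$$

A tree with small sample error is close to a tree displayed by one of the sampled trees. It therefore suffices to study trees displayed by a fixed reference tree. For these, $d$ can be compared with a quadratic form that separates the roles of $T$ and $G$.

**Proposition 4.** *Fix a binary tree $R$ on $\mathcal X$, a leaf $o$ and an integer $K\ge1$. Put $B=65K^{14}\Lambda^3$. There exist*

- *a set $\Omega$ with $|\Omega|\le3K^3p$;*
- *for each tree $T$ that contains $o$ and is displayed by $R$, a set $U(T)\subseteq\Omega$ with $|U(T)|\le3|\mathcal L(T)|$;*
- *for each $G\in\mathcal T$, a symmetric nonnegative matrix $M_G$ indexed by $\Omega$, with row sums at most $B$,*

*such that $Q_G(T)=\mathbf 1_{U(T)}^\top M_G\mathbf 1_{U(T)}$ satisfies:*

*(a) $d(T,G)\le3Q_G(T)+13p/K$;*

*(b) $Q_G(T)\le p/K+10KB(|D|+|E|)$ for every repair $(D,E)$ of $T$ for $G$ with $o\notin D$.*

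The construction replaces almost every split by a few local checks, so that a repair becomes a vertex cover in a graph of conflicts between leaves and checks. That graph can be dense. We decompose its relevant part into $O(K^4\Lambda)$ graphs whose neighborhoods are intervals, and replace each by a matrix of bounded norm. Matrix concentration then controls all trees at once. It costs only the logarithm of the dimension, which is the source of $\log p$ in Theorem 1.

## 4 When consensus trees overfit

Proofs for this section are in Appendix B.

### 4.1 Logarithmically many trees are necessary

**Theorem 5.** *Let $0<\kappa\le1/8$ and $1\le n\le\log_2(\kappa p)-4$. There is a family of distributions with two properties.*

*(i) For each member, some tree with at least $p/8$ splits has population error zero.*

*(ii) If an estimator $\widehat T$ has at least $\kappa p$ splits with probability at least $1/2$ under each member, then $\mathbb E\,\mathrm{FDP}_{\mathcal F}(\widehat T)\ge\kappa^2/320$ for some member $\mathcal F$.*

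In particular, (ii) applies to a common lower bound of the sample with the largest number of splits. Fix $\kappa\le1/8$ and $0<q<\kappa^2/640$. Let $n^\star$ be the least sample size at which, for every $\mathcal F$, with probability at least $1-q$, all common lower bounds of the sample with at least $\kappa p$ splits have population error at most $q$. Theorems 1 and 5 give
$$\log_2p-O(1)\ \le\ n^\star\ \le\ O\big(\log p\,(\log\log p)^6\big).$$

**Remark 1.** The dependence on $p$ is caused by leaf selection. Suppose all trees use every leaf and errors are counted split by split. Let $\widehat\pi$ and $\pi$ be the sample and population split frequencies. Then $\mathbb E\|\widehat\pi-\pi\|_2^2\le p/n$. By Cauchy–Schwarz, the largest discrepancy in the mean number of false splits, over all trees, has expectation at most $p/\sqrt n$. Relative to $p$, this is dimension-free.

### 4.2 Uniform convergence requires almost linearly many trees

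Theorem 1 transfers small error from sample to population. It does not say that the two errors are close, and at this sample size they need not be.

**Theorem 6.** *For every sufficiently large $p$ there is a distribution $\mathcal F$ such that, for every sample of size $1\le n\le p/(\log p)^C$, some tree $T$ with $s(T)\ge cp$ satisfies*
$$\mathrm{FDP}_{\mathcal F}(T)\ge\mathrm{FDP}_{\mathcal D}(T)+c.$$

This is tight up to logarithmic factors. Indeed $|\mathcal T|=e^{O(p\log p)}$, so Hoeffding's inequality gives uniform convergence when $n\gg p\log p$.

The proof rests on the fact that $\rho$ can encode independent sets. Write $\alpha(H)$ for the independence number of a graph $H$, and $H[A]$ for the subgraph induced by its vertices in $A$.

**Proposition 7.** *Fix positive integers $v$ and $\Delta$. On a common set of $(5\Delta+2)v$ labels, one can construct in polynomial time*

- *a tree $G_A$ for each $A\subseteq[v]$;*
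- *a tree $T_H$, with $s(T_H)\ge|V(H)|$, for each graph $H$ with $V(H)\subseteq[v]$, maximum degree at most $\Delta$ and $|V(H)|\ge8\Delta+3$,*

*such that, whenever $A$ meets $V(H)$,*
$$\rho(T_H,G_A)=|\mathcal L(T_H)|-4+\alpha(H[A]).$$

Independent set is NP-hard in graphs of maximum degree three (Garey et al., 1976). Hence computing $\rho$ for two trees is NP-hard.

### 4.3 Sparse trees overfit much larger samples

The factor $p/s(T)$ in Theorem 1 cannot be replaced by any power of $\log p$.

**Theorem 8.** *Fix $\gamma\in(0,1)$. For every sufficiently large $p$ there is a distribution $\mathcal F$ such that, for every sample of size*
$$1\le n\le\exp\!\left(c\,\frac{(\log\log p)^2}{\log\log\log p}\right),$$
*some tree $T$ with $s(T)\ge p^{1-\gamma}$ has $\mathrm{FDP}_{\mathcal D}(T)=0$ and $\mathrm{FDP}_{\mathcal F}(T)\ge1/4$.*

Here the choice of retained leaves encodes which trees were observed, much as a private information retrieval scheme encodes a database.

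## 5 Discussion

For a summary that keeps a linear number of splits, near-perfect agreement with a nearly logarithmic sample is evidence about the population. Moderate agreement can be biased until the sample is almost linear in $p$. Heavy pruning can make even perfect agreement misleading. These are worst-case statements. The constants in Theorem 1 are too large for it to calibrate a data analysis, and our lower bounds use non-binary trees.

Several questions remain. First, we do not know whether the powers of $\log\log p$ in Theorem 1 are needed. They enter only through Lemma 10. Second, we have not optimized the exponent $1/16$. Third, the threshold for sparse trees is undetermined. Any better code with the property isolated in Appendix B.4 would improve Theorem 8. A recent preprint (arXiv:2612.15483) gives two-server retrieval with much less communication than Dvir and Gopi (2016). Our reduction needs a decoder that compares a function of one answer with a function of the other, and we have not checked whether the new scheme has this form.

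# Appendix

## A Proofs of false discovery control

### A.1 Proof of Lemma 3

Each deletion or collapse removes at most one split, which gives the bound on $s(T')$.

If a tree $T''$ is displayed by $T$, we can produce it by keeping one preimage of each of its splits, collapsing the other splits and deleting the extra leaves. This takes
$$|\mathcal L(T)|-|\mathcal L(T'')|+s(T)-s(T'')\tag{1}$$
operations.

(i) If $\rho(T,G)>0$, then (1) gives $d(T,G)\le\operatorname{rank}(T)-\rho(T,G)$. If $\rho(T,G)=0$, then $d(T,G)\le|\mathcal L(T)|\le4\operatorname{rank}(T)$. Since $\operatorname{rank}(T)\le2p$, the first inequality follows.

The second is trivial if $d(T,G)\ge s(T)$. Otherwise an optimal repair leaves a split, and so gives a common lower bound of rank at least $\operatorname{rank}(T)-2d(T,G)$. Now use $\operatorname{rank}(T)\ge s(T)$.

(ii) Restricting a repair of $T$ to $\mathcal L(T')$ gives a repair of $T'$ that is no larger. Conversely, let $(D',E')$ be a repair of $T'$. In $T$, delete $D\cup D'$ and keep just one preimage of each split in $\mathcal S(T')\setminus E'$. This is a repair, and it collapses $s(T)-s(T')+|E'|\le|D|+|E|+|E'|$ splits. ∎

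### A.2 Two lemmas on bipartite graphs

A bipartite graph is *convex* if one part can be ordered so that the neighborhood $N(b)$ of every vertex $b$ in the other part is an interval. A family of sets is *laminar* if any two members are nested or disjoint. The members of a laminar family are intervals in a suitable order.

**Lemma 9.** *Let $H$ be convex, with at most $p$ vertices in each part, and let $\eta\in(0,1)$. There is a symmetric nonnegative matrix $M$, supported on the edges of $H$ and with row sums at most $\eta^{-2}$, such that every induced subgraph $H[U]$ has a vertex cover of size at most $3\eta p+\mathbf 1_U^\top M\mathbf 1_U$.*

*Proof.* Discard isolated vertices, and let $A$ be the ordered part. The *load* of $a\in A$ is $\sum_{b:\,a\in N(b)}1/|N(b)|$. The loads sum to at most $p$, so the set $A_0$ of vertices with load above $1/\eta$ has size at most $\eta p$. Put
$$M_{ab}=M_{ba}=\frac1{\eta|N(b)|}\qquad\text{for }a\in N(b)\setminus A_0,$$
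and set all other entries to zero. The row sums are at most $\eta^{-2}$.

Let $U'=(U\cap A)\setminus A_0$. Call $b\in U\setminus A$ *dense* if $|N(b)\cap U'|\ge\eta|N(b)|$, and *sparse* otherwise. There are at most $\mathbf 1_U^\top M\mathbf 1_U$ dense vertices.

Among the intervals of the sparse vertices, choose a minimal subfamily with the same union. It covers each point at most twice, so the union contains at most $2\eta p$ points of $U'$. These points, the dense vertices and $U\cap A_0$ form the required cover. ∎

A *vertical path* in a rooted forest is a set of consecutive vertices on a path toward a root.

**Lemma 10.** *Let $W$ be a rooted forest with at most $p$ vertices. Let $H$ be a bipartite graph between a set $A$ and $W$ in which every $N(a)$, $a\in A$, is empty or a vertical path. Then $H$ is a union of at most $\Lambda$ convex graphs.*

*Proof.* Use the heavy path decomposition of Sleator and Tarjan (1983). At each non-leaf vertex, call the edge to one child with a largest subtree *heavy*, and the other child edges *light*. Let $h(w)\le\log_2p$ count the light edges between $w$ and its root. Let $h(a)$ be the value of $h$ at the top of $N(a)$.

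First take the edges $aw$ with $h(w)=h(a)$. The neighbors of $a$ in this graph form an interval of one heavy path. Listing the heavy paths in turn shows that the graph is convex.

Every other edge has $h(w)>h(a)$. Put it in $H_j$, where $j$ is the most significant binary position at which these numbers differ. There are at most $\Lambda-1$ values of $j$. An edge $aw$ belongs to $H_j$ exactly when $\lfloor h(w)/2^j\rfloor$ is odd and equals $\lfloor h(a)/2^j\rfloor+1$.

Suppose $w$ and $w'$ share a neighbor in $H_j$. They then lie on one vertical path, say with $w'$ above $w$, and $\lfloor h(w)/2^j\rfloor=\lfloor h(w')/2^j\rfloor$. For any $H_j$-neighbor $a'$ of $w$, we have $h(a')<h(w')$. So the top of $N(a')$ lies above $w'$, and $a'w'$ is an edge of $H_j$. Thus the $H_j$-neighborhoods of the vertices of $W$ are laminar, and $H_j$ is convex. ∎

### A.3 Proof of Proposition 4

Root every tree containing $o$ at $o$. The *cluster* $C_v$ of a vertex $v\ne o$ is the set of leaves below it. Its *trace* on $Y$ is $C_v\cap Y$. Call an internal vertex *inner* if it is not adjacent to $o$. Inner vertices correspond to splits, and we identify the two.

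Suppose $o\notin D$, and put $Y=\mathcal L(T)\setminus D$. Then $(D,E)$ is a repair for $G$ exactly when $Y\subseteq\mathcal L(G)$ and, for each inner $v\notin E$, the set $C_v\cap Y$ is empty or is the trace of a cluster of $G$.

**Step 1: the set $\Omega$.** Order $\mathcal X\setminus\{o\}$ so that all clusters of $R$ are intervals. A *check* is a tuple $w=(a,b,I,O)$ in which $I\subsetneq O$ are clusters of $R$, $a\in I$ and $b\in O\setminus I$. It is *short* if $a,b$ are at most $K$ positions apart and the vertices of $I,O$ are at distance at most $K$ in $R$.

There are at most $2Kp$ choices of $(a,b)$ for a short check. Their lowest common ancestor in $R$ lies strictly above $I$ and at or below $O$. This leaves at most $K$ choices for each cluster. So the set $\mathcal W$ of short checks has size at most $2K^3p$. Let $\Omega=\mathcal X\cup\mathcal W$.

**Step 2: the set $U(T)$.** For a vertex $v\ne o$ of $T$, let $\overline C_v$ be the smallest cluster of $R$ containing $C_v$. Since $R$ displays $T$, we have $\overline C_v\cap\mathcal L(T)=C_v$.

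Let $v$ be inner, with children $c_1,\dots,c_k$ from left to right. For $i<k$, let $a_i$ be the last leaf below $c_i$ and $b_i$ the first leaf below $c_{i+1}$. Put $(a_k,b_k)=(b_{k-1},a_{k-1})$. The checks of $v$ are
$$w(c_i)=(a_i,b_i,\overline C_{c_i},\overline C_v),\qquad 1\le i\le k.$$
Each pair $\{a_i,b_i\}$ is consecutive in $\mathcal L(T)\setminus\{o\}$. A consecutive pair is used only by its lowest common ancestor in $T$, and in at most two checks.

Call $v$ *regular* if it has at most $K$ children and all its checks are short. At most $4p/K$ inner vertices are irregular, for the following reasons.

- At most $p/K$ vertices have more than $K$ children.
- At most $p/K$ consecutive pairs are more than $K$ positions apart.
- At most $2p/K$ vertices $v$ have a child $c$ for which the path in $R$ from $\overline C_c$ to $\overline C_v$ is longer than $K$.

For the last count, $R$ has fewer than $2p$ edges, and paths belonging to different $v$ are edge-disjoint. Indeed, if the paths for $(c,v)$ and $(c',v')$ share an edge, then $C_c\subsetneq C_{v'}$ and $C_{c'}\subsetneq C_v$. This forces $v=v'$.

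Let $U(T)$ consist of $\mathcal L(T)$ and the checks of all regular vertices. Then $|U(T)|\le3|\mathcal L(T)|$.

**Step 3: the matrix $M_G$.** If $o\notin\mathcal L(G)$, let $M_G$ be diagonal, with ones on $\mathcal X$ and zeros elsewhere. Then $Q_G(T)=|\mathcal L(T)|$, so (a) holds, and (b) is vacuous. From now on assume $o\in\mathcal L(G)$.

For $w=(a,b,I_w,O_w)$, let $J_w$ be the smallest cluster of $G$ containing $a$ and $b$. If either leaf is missing from $G$, put $J_w=\mathcal X\setminus\{o\}$. The sets $J_w$ are laminar. A leaf $x$ *conflicts* with $w$ if
$$x\in(I_w\setminus J_w)\cup(J_w\setminus O_w).$$
Call $W\subseteq\mathcal W$ *coherent* if, for all $w,w'\in W$,
$$I_w\subseteq I_{w'}\ \Rightarrow\ J_w\subseteq J_{w'},\qquad J_w\subseteq J_{w'}\ \Rightarrow\ O_w\subseteq O_{w'}.$$
Subsets of coherent sets are coherent. Remove coherent sets of size $\lceil p/K\rceil$ from $\mathcal W$ for as long as possible. At most $2K^4$ sets are removed. The remainder $W_0$ meets every coherent set in at most $p/K$ elements.

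Consider a removed set $W$. Order its checks by inclusion of $I_w$, breaking ties in a fixed way. This is the ancestor order of a rooted forest. For a leaf $x$, the checks with $x\in I_w$ form a path to a root, or the empty set. By coherence, those that also have $x\in J_w$ form an upper part of this path. So the checks with $x\in I_w\setminus J_w$ form a vertical path. Ordering by $J_w$ gives the same conclusion for $x\in J_w\setminus O_w$.

By Lemma 10, the conflict graph between $\mathcal X$ and $\mathcal W\setminus W_0$ is therefore a union of at most $m=4K^4\Lambda$ convex graphs. Each has at most $p$ vertices in each part. Apply Lemma 9 to each, with $\eta=1/(Km)$. Let $M_G$ be the sum of the resulting matrices and the diagonal indicator matrix of $W_0\cup(\mathcal X\setminus\mathcal L(G))$. Its row sums are at most $1+K^2m^3\le B$.

**Step 4: proof of (a).** Write $U=U(T)$. By Lemma 9 there is a set $\Gamma\subseteq U$ with
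$$|\Gamma|\le Q_G(T)+3p/K$$
that contains $U\cap W_0$, all leaves of $T$ missing from $G$, and an endpoint of every conflict within $U$. The leaf $o$ has no conflicts, so we may assume $o\notin\Gamma$.

Let $D=\Gamma\cap\mathcal X$ and $Y=\mathcal L(T)\setminus D$. Let $E$ consist of the irregular vertices, together with each regular vertex that has a check in $\Gamma$ or a check whose leaf pair meets $D$. A leaf lies in at most two consecutive pairs, so $|E|\le4p/K+2|\Gamma|$.

Take an inner vertex $v\notin E$, and write $J_i=J_{w(c_i)}$. Since $a_i,b_i\in Y\subseteq\mathcal L(G)$, each $J_i$ is a cluster of $G$. No leaf of $Y$ conflicts with $w(c_i)$, so
$$C_{c_i}\cap Y\ \subseteq\ J_i\cap Y\ \subseteq\ C_v\cap Y.$$
For $i<k$ we have $b_i\in J_i\cap J_{i+1}$. By laminarity, the union of the $J_i$ is therefore one of them, and its trace is $C_v\cap Y$. Thus $(D,E)$ is a repair, and
$$d(T,G)\le3|\Gamma|+4p/K\le3Q_G(T)+13p/K.$$

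**Step 5: proof of (b).** Let $(D,E)$ be a repair with $o\notin D$, and put $Y=\mathcal L(T)\setminus D$. Let $\Gamma$ contain $D$ and each check $w(c)\in U$ such that its leaf pair meets $D$, or $c\in E$, or the parent of $c$ is in $E$. Then
$$|\Gamma|\le5|D|+(K+1)|E|\le5K(|D|+|E|).$$

Let $w=w(c)\in U\setminus\Gamma$, with leaf pair $(a,b)$, and let $v$ be the parent of $c$. Both $C_c\cap Y$ and $C_v\cap Y$ are traces of clusters of $G$. The first contains $a$ but not $b$, and the second contains both. Hence
$$C_c\cap Y\ \subseteq\ J_w\cap Y\ \subseteq\ C_v\cap Y.\tag{2}$$
So $U\setminus\Gamma$ contains no conflict. It also contains no leaf missing from $G$.

Its checks are coherent. To see this, let $w'=w(c')$ be another of them, and let $v'$ be the parent of $c'$.

- If $I_w\subseteq I_{w'}$, then $C_c\subsetneq C_{c'}$, so $a,b\in C_v\subseteq C_{c'}$. By (2), $a,b\in J_{w'}$, and so $J_w\subseteq J_{w'}$.
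- If $J_w\subseteq J_{w'}$, then (2) gives $a,b\in C_{v'}$. Since $v$ is their lowest common ancestor, $C_v\subseteq C_{v'}$, and so $O_w\subseteq O_{w'}$.

The quadratic form on $U\setminus\Gamma$ thus equals $|(U\setminus\Gamma)\cap W_0|\le p/K$. Restoring $\Gamma$ adds at most $2B|\Gamma|$, which proves (b). ∎

### A.4 Proof of Theorem 1

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). If $X_1,\dots,X_m$ are independent, centered, symmetric $r\times r$ matrices of operator norm at most $L$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\frac1m\sum_iX_i\Big)\ge t\Big)\le r\,e^{-mt^2/(8L^2)}.$$

Put $\xi=\sqrt{\log(np/\delta)/n}$. For each $j\le n$, use a fixed rule to choose a binary tree $R_j$ on $\mathcal X$ that displays $T^{(j)}$. Given $o\in\mathcal X$ and $K\le n$, apply Proposition 4 to $(R_j,o,K)$.

Conditionally on $T^{(j)}$, the matrices $M_{T^{(i)}}$ with $i\ne j$ are independent and identically distributed. They have norm at most $B$ and dimension at most $3n^3p$. By a union bound, with probability at least $1-\delta$, all triples $(j,o,K)$ satisfy
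$$\lambda_{\max}\Big(\mathbb E_GM_G-\frac1{n-1}\sum_{i\ne j}M_{T^{(i)}}\Big)\le CB\xi.\tag{3}$$
Assume this event, and fix any $T\ne T_0$. By Lemma 3,
$$\bar d:=\frac1n\sum_id(T,T^{(i)})\le8p\,\mathrm{FDP}_{\mathcal D}(T).$$
Choose $j$ with $d(T,T^{(j)})\le\bar d$, and let $T'$ be the tree left by an optimal repair for $T^{(j)}$. Then $R_j$ displays $T'$, and for every $G$,
$$d(T',G)\le d(T,G)\le d(T',G)+2\bar d.$$
If $T'$ has no leaves, then $d(T',G)=0$ and (4) below is immediate. Assume it has a leaf.

For $i\ne j$, take an optimal repair $(D_i,E_i)$ of $T'$ for $T^{(i)}$. These repairs have average size at most $2\bar d$. So some $o\in\mathcal L(T')$ belongs to $D_i$ for at most a fraction $2\bar d/|\mathcal L(T')|$ of the indices. For those indices, use $Q_{T^{(i)}}(T')\le3B|\mathcal L(T')|$. For the others, use Proposition 4(b). This gives
$$\frac1{n-1}\sum_{i\ne j}Q_{T^{(i)}}(T')\le\frac pK+26KB\bar d.$$
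Since $\|\mathbf 1_{U(T')}\|_2^2\le3p$, inequality (3) shows that $\mathbb E_GQ_G(T')$ exceeds this average by at most $CpB\xi$. Proposition 4(a) now yields, for every $K\le n$,
$$\mathbb E_G\,d(T,G)\le Cp\Big(\frac1K+K^{15}\theta\Big),\qquad\theta=\Lambda^3\big(\mathrm{FDP}_{\mathcal D}(T)+\xi\big).\tag{4}$$

If $\theta>1$, the theorem is trivial. Otherwise take $K=\lfloor\theta^{-1/16}\rfloor$, which is at most $n$ because $\theta\ge n^{-1/2}$. Then (4) is at most $Cp\,\theta^{1/16}$, and Lemma 3(i) completes the proof. ∎

## B Proofs of the lower bounds

We specify trees by laminar families of *clusters*, each containing at least two leaves and fewer than half of all leaves. The splits of the tree separate each cluster from the remaining leaves. A cluster of size two is a *cherry*.

### B.1 Proof of Theorem 5

Let $2^{k+1}$ be the largest power of two not exceeding $p$. Use leaves $a_z,b_z$ for $z\in\mathbb F_2^k$. For $g\ne0$, let $G_g$ have the clusters
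$$\{a_z,b_z,a_{z+g},b_{z+g}\},\qquad z\in\mathbb F_2^k.$$
For $u\ne0$, let $\mathcal F_u$ be the law of $G_g$ when $g$ is uniform subject to $\langle u,g\rangle=1$.

Keep only the leaves with $\langle u,z\rangle=0$, and make each $\{a_z,b_z\}$ a cherry. This tree has $2^{k-1}\ge p/8$ splits and is displayed by every tree in the support of $\mathcal F_u$. This proves (i).

For (ii), draw $u\ne0$ uniformly. Given $u$, draw $g_1,\dots,g_{n+3}$ independently as above, and compute $\widehat T$ from the first $n$ trees. Let $\mu=\mathbb E\,d(\widehat T,G_{g_{n+1}})$. By Lemma 3(i), it suffices to prove $\mu\ge\kappa^2p/40$. We may assume $\mu\le\kappa p/16$. The hypotheses imply $\kappa p\ge32$ and $p\ge256$.

Apply to $\widehat T$ the union of optimal repairs for $G_{g_{n+1}}$ and $G_{g_{n+2}}$, and call the result $T'$. By Markov's inequality, the two repairs have total size above $\kappa p/2$ with probability at most $1/4$. Also, $\mathbb P(g_{n+1}=g_{n+2})=2^{1-k}\le1/32$. Hence, with probability at least $1/2-1/4-1/32>1/5$,
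$$s(T')\ge\kappa p/2\qquad\text{and}\qquad g_{n+1}\ne g_{n+2}.$$

On this event $T'$ has more than eight leaves. The smaller side of each of its splits therefore lies in a cluster of $G_{g_{n+1}}$ and in a cluster of $G_{g_{n+2}}$. It must be some $\{a_z,b_z\}$. Let $Z$ be the set of these $z$, so $|Z|\ge\kappa p/2$.

If $z,z+g\in Z$, a repair of $T'$ for $G_g$ must remove one of their four leaves or one of their two splits. So $d(\widehat T,G_g)\ge d(T',G_g)$ is at least the number of pairs $\{z,z+g\}\subseteq Z$.

Condition on $\widehat T$ and $g_1,\dots,g_{n+2}$, and let $V$ be the span of these vectors. Then $|V|\le2^{n+2}\le\kappa p/4$. The vector $u$ is uniform on the solutions of $\langle u,g_i\rangle=1$ for $i\le n+2$. For $g\notin V$, the event $\langle u,g\rangle=1$ has conditional probability $1/2$, so $g_{n+3}=g$ has conditional probability $2^{-k}$. On the event above, the conditional mean of $d(\widehat T,G_{g_{n+3}})$ is thus at least
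$$2^{-k}\,\frac{|Z|(|Z|-|V|)}2\ge\frac{\kappa^2p}8.$$
Its unconditional mean is $\mu$, so $\mu\ge\kappa^2p/40$. ∎

### B.2 Proof of Proposition 7

Use labels $c_{u,0},\dots,c_{u,2\Delta+1}$ for $u\in[v]$, and $a_e,b_e,y_e$ for $e\in[\Delta v]$. Put $C_{u,t}=\{c_{u,0},\dots,c_{u,t}\}$. The tree $G_A$ contains all labels. Its clusters are all triples $\{a_e,b_e,y_e\}$, and the sets $C_{u,t}$ with $u\in A$ and $1\le t\le2\Delta+1$.

Orient $H$ and give its edges distinct names in $[\Delta v]$. Let $i(u)$ be the indegree of $u$, and put
$$P_u=\{a_e,b_e:e\text{ enters }u\}\cup\{y_e:e\text{ leaves }u\}.$$
The clusters of $T_H$ are $\{a_e,b_e\}$ for each edge $e$, and $P_u\cup C_{u,t}$ for $u\in V(H)$ and $1\le t\le2i(u)+1$. Its leaf set $L$ is their union. Thus $s(T_H)\ge|V(H)|$ and $|L|\ge16\Delta+6$. All clusters of both trees have size at most $4\Delta+2$.

Consider a common lower bound with leaf set $Y$. If $|Y|\le8\Delta+4$, its rank is at most $2|Y|-7\le|L|-4$. Otherwise two cluster traces cannot be complementary in $Y$. Common splits then correspond to *common traces*: sets of size at least two that are traces of a cluster in each tree. The best rank on $Y$ is at most $|L|-4+\phi(Y)$, where
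$$\phi(Y)=\#\{\text{common traces}\}-|L\setminus Y|,$$
with equality if a common trace exists.

There are two kinds of common trace.

- A trace from $\{a_e,b_e,y_e\}$ must be $\{a_e,b_e\}$, with $y_e\notin Y$. This is because $y_e$ lies in a different maximal cluster of $T_H$ from $a_e$ and $b_e$.
- A trace from $C_{u,t}$ requires $u\in I:=\{u\in A\cap V(H):P_u\cap Y=\emptyset\}$. Each such $u$ gives at most $2i(u)+1$ traces.

For an edge $e$, consider the indicator that $\{a_e,b_e\}$ is a common trace, minus the number of deleted leaves among $a_e,b_e,y_e$. This is always at most $0$. It is at most $-2$ if the head of $e$ is in $I$, and at most $-3$ if both ends are in $I$. Summing gives
$$\phi(Y)\le|I|-|E(H[I])|\le\alpha(H[A]).$$

Conversely, let $I$ be a maximum independent set of $H[A]$, and delete exactly $\bigcup_{u\in I}P_u$. Each $u\in I$ gives $2i(u)+1$ common traces, and one more for each outgoing edge. This is $|P_u|+1$ in total, so $\phi(Y)\ge|I|\ge1$. All leaves $c_{u,t}$ in $L$ remain, so $|Y|>8\Delta+4$. ∎

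### B.3 Proof of Theorem 6

We use the assignment tester of Dinur (2007). There are a finite alphabet $\Sigma$ and a constant $\beta\in(0,1]$ with the following property. Every Boolean circuit of size $t$ yields a system of $t(\log t)^{O(1)}$ two-variable constraints, on its input bits and on auxiliary variables in $\Sigma$, such that:

- every accepted input extends to a satisfying assignment;
- an assignment whose input is at relative Hamming distance $x$ from the accepted inputs violates at least a fraction $\beta x$ of the constraints.

The next lemma converts this into graphs by the standard methods of Feige et al. (1996) and Papadimitriou and Yannakakis (1991).

**Lemma 11.** *There are constants $\Delta,C_0,C_1$ and $\varepsilon>0$ such that the following holds for all large $N$. Put $m=\lfloor N/(\log N)^{C_1}\rfloor$ and $v=C_0N$. There are sets $A_1,\dots,A_m\subseteq[v]$ and, for each nonempty $S\subseteq[m]$, a graph $H_S$ and a number $t_S$ with these properties. The graph has at least $N$ vertices, all in $[v]$, and maximum degree at most $\Delta$. Moreover,*
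$$\alpha(H_S[A_i])=t_S\quad(i\in S),\qquad1\le\alpha(H_S[A_i])\le t_S-\varepsilon N\quad(i\notin S).$$

*Proof.* Choose words $x_1,\dots,x_m\in\{0,1\}^r$, with $r=O(\log m)$, at pairwise relative distance at least $1/4$. A circuit of size $O(m\log m)$ accepts exactly $\{x_i:i\in S\}$. For large enough $C_1$, its tester has at most $N$ constraints. Repeat the whole list until there are between $N$ and $2N$.

For each input bit, add $\lceil N/r\rceil$ *trivial* constraints, which mention only that bit and accept both values. Let $t_S\le4N$ be the total number of constraints.

The vertices of $H_S$ are pairs consisting of a constraint and a satisfying assignment of its variables. Name them within $[v]$, where $v=4|\Sigma|^2N$, so that the names for trivial constraints do not depend on $S$. Obtain $A_i$ from $[v]$ by removing the vertices of trivial constraints that disagree with $x_i$.

Join any two vertices belonging to the same constraint. Next put $\varepsilon=\beta/32$ and $\eta=\varepsilon/(8|\Sigma|^3)$. For each variable, consider the set of vertices that mention it. Place on this set a graph in which any two disjoint subsets, each containing more than a fraction $\eta$ of the set, are joined by an edge. Expanders give such graphs with degree bounded in terms of $\eta$. Keep the edges whose ends assign different values to that variable. The resulting maximum degree is bounded by a constant $\Delta$.

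An independent set contains at most one vertex per constraint. For $i\in S$, a satisfying assignment extending $x_i$ gives one of size $t_S$ in $A_i$.

Suppose $i\notin S$ and that $A_i$ contains an independent set of size at least $t_S-\varepsilon N$. For each variable, at most one value is used by more than a fraction $\eta$ of its vertices within this independent set. Removing at most $2|\Sigma|\eta v=\varepsilon N$ vertices therefore makes the set consistent. Extend it to a full assignment.

At most $2\varepsilon N$ constraints are now unrepresented. So the assignment violates at most a fraction $2\varepsilon$ of the tester's constraints, and its input is within relative distance $2\varepsilon$ of $x_i$. The tester then gives $2\varepsilon\ge\beta(1/4-2\varepsilon)$, which is false. Finally, $\alpha(H_S[A_i])\ge1$ because $A_i$ contains vertices of trivial constraints. ∎

To prove the theorem, take $N=\lfloor p/(C_0(5\Delta+2))\rfloor$. Let $\mathcal F$ be the law of the tree $G_{A_i}$ from Proposition 7, with $i$ uniform in $[m]$. For $n\le m/2$, let $S$ be the set of sampled indices and put $T=T_{H_S}$. Then $s(T)\ge N\ge cp$.

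The similarity of $T$ to $G_{A_i}$ has the same value for all $i\in S$. It is smaller by at least $\varepsilon N$ for all $i\notin S$, and these indices have probability at least $1/2$. Since $\operatorname{rank}(T)\le2p$,
$$\mathrm{FDP}_{\mathcal F}(T)-\mathrm{FDP}_{\mathcal D}(T)\ge\frac{\varepsilon N}{4p}\ge c.\qquad∎$$

### B.4 Proof of Theorem 8

We first construct a finite set $W$, maps $h_1,\dots,h_m$ on $W$, and nonempty sets $Z_S\subseteq W$ for $S\subseteq[m]$, such that
$$h_i\text{ is injective on }Z_S\text{ if }i\in S,\qquad h_i\text{ is two-to-one on }Z_S\text{ if }i\notin S.\tag{5}$$
The construction is a form of the scheme of Dvir and Gopi (2016).

By Grolmusz (2000), for all large $k$ there are vectors $u_i,v_i\in\mathbb Z_6^k$, indexed by $i\in[m]$ with $m\ge\exp(c\log^2k/\log\log k)$, such that
$$\langle u_i,v_i\rangle=0,\qquad\langle u_i,v_j\rangle\in\{1,3,4\}\quad(i\ne j).$$
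For $x\in\mathbb F_2^k$ and $(y_0,y)\in\mathbb F_3\times\mathbb F_3^k$, define
$$f_S(x)=\sum_{j\in S}(-1)^{\langle x,v_j\rangle}(1,v_j)\in\mathbb F_3^{k+1},\qquad\lambda_i(y_0,y)=y_0-\langle u_i,y\rangle\in\mathbb F_3.$$
Vectors are reduced modulo $2$ or $3$ as appropriate. Then
$$\lambda_i(f_S(x))+\lambda_i(f_S(x+u_i))=\sum_{j\in S}(-1)^{\langle x,v_j\rangle}\big(1+(-1)^{\langle u_i,v_j\rangle}\big)\big(1-\langle u_i,v_j\rangle\big).$$
Every term with $j\ne i$ vanishes modulo $3$, and the term with $j=i$ does not. So the sum is zero exactly when $i\notin S$.

Let $W=\{0,1\}\times\mathbb F_2^k\times\mathbb F_3^{k+1}$, and put
$$h_i(0,x,y)=(x,\lambda_i(y)),\qquad h_i(1,x,y)=(x+u_i,-\lambda_i(y)),$$
$$Z_S=\{(e,x,f_S(x)):e\in\{0,1\},\ x\in\mathbb F_2^k\}.$$
On $Z_S$, the only possible collision of $(0,x,f_S(x))$ is with $(1,x+u_i,f_S(x+u_i))$. It occurs exactly when $i\notin S$. This proves (5).

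Choose the largest $k$ with $|W|=6^{k+1}\le p^\gamma/4$. For large $p$,
$$m\ge4\exp\big(c(\log\log p)^2/\log\log\log p\big).$$
Take $\lfloor p/(2|W|)\rfloor\ge p^{1-\gamma}$ disjoint copies of $W$, and introduce leaves $a_z,b_z$ for every element $z$ of every copy. For each fiber of $h_i$ in each copy, let $G_i$ have one cluster, containing the leaves of that fiber. Let $\mathcal F$ be the law of $G_i$ with $i$ uniform in $[m]$.

Given a sample of size $n\le m/4$, let $S$ be its set of indices, and let $Z$ be the union of the copies of $Z_S$. Let $T$ have exactly the leaves $a_z,b_z$ for $z\in Z$, with each pair forming a cherry. Then $s(T)=|Z|\ge p^{1-\gamma}$ and $\operatorname{rank}(T)=3|Z|-4$. By (5), every sampled tree displays $T$.

For $i\notin S$, the cherries of $T$ fall into couples, with each couple inside one cluster of $G_i$. A common lower bound of $T$ and $G_i$ that keeps the split of one cherry must omit both leaves of its partner. Each couple therefore contributes at most four leaves and splits in total. It follows that $\rho(T,G_i)\le2|Z|-4$, and so $\mathrm{FDP}(T,G_i)>1/3$. These indices have probability at least $3/4$, which gives $\mathrm{FDP}_{\mathcal F}(T)\ge1/4$. ∎
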